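# Linear Semigraphoids with Many Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generators of a semigraphoid form a digraph in which an arc leads from one generator to another when the second involves the whole conditioning set of the first. A semigraphoid with any number of generators is proved to be linear over every field, and hence probabilistic, if this digraph has at most two cycles, each of length two, and no directed path joins two different cycles. Matúš's theorems on two generators and on solitary generators are special cases.

A digraph can also be prescribed as an upper bound on the arcs. Among the digraphs without three disjoint cycles of length two, those above are shown to be the only ones that guarantee linearity. If subspaces of infinite dimension are allowed, all digraphs are classified: representability is guaranteed exactly when each strong component has at most two vertices.

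*Mathematics Subject Classification.* Primary 68T30; Secondary 05B35, 05C20.

*Keywords:* Semigraphoid, Conditional independence, Generator, Digraph, Linear representation.

## 1. Introduction

The semigraphoid axiom derives new conditional independences from given ones, called generators. When the resulting semigraphoid can be represented by random variables, the axiom has found every probabilistic consequence of the generators. Studený [13] proved that this is always so for two generators. Matúš [9, Theorem 2] strengthened the conclusion to representability by linear subspaces over any field. Completeness is also known within the classes of marginal [3] and saturated [4] statements, and a Gaussian counterpart for two elementary statements is due to Boege [1].

The number two cannot simply be raised, because of the cyclic inference rules of [10, 11]. Thus the mutual position of the generators has to be taken into account. Two conditions of this kind, solitary and inferenceless generators, were introduced in [9]. The first was shown there to imply linearity, whereas under the second, linearity was obtained only for two generators. Both conditions require that certain conditioning sets are not covered by certain generators. This paper asks which requirements of this form imply linearity.

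We record the inclusions in a digraph, see Definition 1. The main result, Theorem 1, gives linearity over every field if the digraph has at most two cycles, these have length two, and no path leads from one to the other. The numbers of generators and arcs are not bounded. In this language, Theorem 2 and Proposition 7 of [9] cover the digraphs with at most two vertices and those with no arcs. The former result is used in our proof.

Theorem 2 shows that a longer cycle, or two cycles joined by a path, cannot be permitted. This classifies all digraphs without three disjoint cycles of length two. In particular, it classifies all digraphs on at most five vertices and all digraphs that describe inferenceless generators. One case stays open in finite dimension, namely three or more cycles, all of length two and with no paths between them. It is partly covered by Corollary 1, see Remark 3. In arbitrary dimension, Theorem 3 gives a complete classification.

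Section 3 presents the obstructions to linearity, and Section 4 develops constructions on subspaces. In Section 5 they are used to remove generators without affecting linearity. The hardest case that remains after the removals has four generators and is solved in Section 6. The theorems are proved in Section 7.

## 2. Basic definitions and facts

We keep the conventions of [9]. The ground set $N$ is finite, juxtaposition means union, and elements are identified with singletons. A *couple* $(ij|K)=(ji|K)$ consists of different $i,j\in N$ and $K\subseteq N-ij$. A *semigraphoid* is a set $\mathcal L$ of couples such that
$$\{(ij|kL),(ik|L)\}\subseteq\mathcal L\iff\{(ik|jL),(ij|L)\}\subseteq\mathcal L .$$
A *triple* $g=(I_g,J_g|K_g)$ consists of three disjoint subsets of $N$, where the order of the first two is immaterial. Put $S_g=I_gJ_gK_g$ and
$$g_\star=\{(ij|L)\,;\ i\in I_g,\ j\in J_g,\ K_g\subseteq L\subseteq S_g-ij\}.$$
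Every semigraphoid $\mathcal L$ obeys the extended axiom [9, Section 2]
$$(I,J|KL)_\star\cup(I,K|L)_\star\subseteq\mathcal L\iff (I,JK|L)_\star\subseteq\mathcal L. \tag{1}$$
A *system* $\mathcal G$ is a set of triples. The smallest semigraphoid that contains $g_\star$ for all $g\in\mathcal G$ is denoted by $\mathfrak c(\mathcal G)$, and the members of $\mathcal G$ are its *generators*.

Digraphs are finite and have no loops. Paths and cycles are directed, and a path may have length zero. Two different cycles are *linked* if a path leads from a vertex of one of them to a vertex of the other.

**Definition 1.** The digraph $\Gamma(\mathcal G)$ has the vertex set $\mathcal G$, and has an arc $g\to h$ if and only if $g\ne h$ and $K_g\subseteq S_h$. A system $\mathcal G$ *has pattern* $\Gamma$ if $\Gamma(\mathcal G)$ is isomorphic to a subdigraph of $\Gamma$. A digraph is *admissible* if it has at most two cycles, all its cycles have length two, and no two of them are linked.

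A pattern thus prescribes non-inclusions only. In the terminology of [9], generators are solitary when $\Gamma(\mathcal G)$ has no arc, and inferenceless when it has no cycle of length two. The cycles of length two are the sticky pairs.

The first lemma is a variant of Lemma 1 and Remark 2 of [9].

**Lemma 1.** *If $(ij|L)\in\mathfrak c(\mathcal G)$ then $K_g\subseteq L$ and $ijL\subseteq S_h$ for some $g,h\in\mathcal G$. If $\mathcal G$ is partitioned into $\mathcal A$ and $\mathcal B$ and no arc leads from $\mathcal B$ to $\mathcal A$, then $\mathfrak c(\mathcal G)=\mathfrak c(\mathcal A)\cup\mathfrak c(\mathcal B)$.*

*Proof.* The first property holds for the couples of each $g_\star$. If it holds for $(ij|kL)$ and $(ik|L)$, then $K_g\subseteq L$ and $ijkL\subseteq S_h$ for some $g,h$. So it holds for $(ik|jL)$ and $(ij|L)$ too.

The conditioning set of either of $(ij|kL)$ and $(ik|L)$ consists of elements occurring in the other couple. If one of them were in $\mathfrak c(\mathcal B)$ and the other in $\mathfrak c(\mathcal A)$, the first assertion would give an arc from $\mathcal B$ to $\mathcal A$. Hence the union of the two closures is a semigraphoid. □

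Fix a field $F$. A *configuration* is a family $D=(D_k)_{k\in N}$ of subspaces of a linear space over $F$, and $D_A=\sum_{k\in A}D_k$. It *satisfies* $(I,J|K)$ if $D_{IK}\cap D_{JK}=D_K$, or equivalently, by the modular law, if
$$D_I\cap D_{JK}\subseteq D_K. \tag{2}$$
Otherwise it *violates* the triple. By (2), $D$ satisfies $(I,JK|L)$ if and only if it satisfies both $(I,J|KL)$ and $(I,K|L)$. Hence the couples satisfied by $D$ form a semigraphoid $[D]$. By induction on $|I_gJ_g|$, the configuration satisfies $g$ if and only if $g_\star\subseteq[D]$.

A semigraphoid is *linear* over $F$ if it equals $[D]$ for a finite-dimensional $D$, see [8]. We call it *weakly linear* over $F$ if it equals $[D]$ for some $D$ of arbitrary dimension.

A *witness* for $(\mathcal G,\sigma)$ is a configuration that satisfies all triples of $\mathcal G$ and violates the couple $\sigma$. Direct sums of configurations correspond to intersections of semigraphoids. Therefore $\mathfrak c(\mathcal G)$ is weakly linear if and only if every $\sigma\notin\mathfrak c(\mathcal G)$ has a witness. It is linear if and only if the witnesses can be taken finite-dimensional.

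Two results of Matúš are used without proof.

**(M1)** If $|\mathcal G|\le2$ then $\mathfrak c(\mathcal G)$ is linear over every field [9, Theorem 2].

**(M2)** The duality $(ij|K)\mapsto(ij|N-ijK)$ commutes with the semigraphoid closure and preserves linearity over a given field [9, Lemma 4, and Lemma 14 with its proof].

On triples, the duality replaces $g$ by $(I_g,J_g|N-S_g)$.

## 3. Examples

Three kinds of digraphs obstruct linearity. The first two come from known inference rules.

**Example 1.** This is the cyclic rule of Sagiv and Walecka [10] and Studený [11]. Let $n\ge3$, let $N$ consist of an element $o$ and the residues modulo $n$, and let $\mathcal G$ consist of the triples $(o,t\,|\,t+1)$. Then $\Gamma(\mathcal G)$ is a cycle of length $n$. All conditioning sets have the same cardinality, so the axiom yields no new couple. In particular, $(o\,2|1)\notin\mathfrak c(\mathcal G)$.

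If $D$ satisfies $\mathcal G$, then $D_o\cap D_t\subseteq D_o\cap D_{t+1}$ for all $t$, and so these intersections coincide. Thus
$$D_o\cap(D_1+D_2)\subseteq D_o\cap D_2\subseteq D_1,$$
which means $(o\,2|1)\in[D]$. Hence $\mathfrak c(\mathcal G)$ is not weakly linear over any field.

**Example 2.** This rule underlies Ingleton's inequality [6]. The digraph of
$$\mathcal G=\{(3,4|1),\ (1,2|\emptyset),\ (3,4|2)\}$$
consists of two cycles of length two with a common vertex. The three couples form a semigraphoid, because the axiom combines only couples whose pairs share exactly one element. If $D$ satisfies $\mathcal G$, then $D_3\cap D_4\subseteq D_1\cap D_2=0$, so $(34|\emptyset)\in[D]$. Again $\mathfrak c(\mathcal G)$ is not weakly linear over any field.

**Example 3.** Let $n\ge1$ and $N=\{p,q,p',q',j,x,w_0,\dots,w_{n-1}\}$. Put $W_0=jw_0$ and $W_t=w_t$ for $t\ge1$. Let $\mathcal G$ consist of
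$$a_1=(jq,\,q'\,|\,xw_0),\qquad a_2=(p,\,p'x\,|\,w_0),$$
$$c_t=(p,\,W_{t-1}\,|\,w_t),\qquad 1\le t<n,$$
$$b_1=(p,\,qW_{n-1}\,|\,p'q'),\qquad b_2=(p',\,q'\,|\,pq).$$
Its digraph is
$$a_1\rightleftarrows a_2\to c_1\to\dots\to c_{n-1}\to b_1\rightleftarrows b_2 ,$$
that is, two disjoint cycles of length two joined by a path with $n$ arcs.

**Lemma 2.** *The semigraphoid $\mathfrak c(\mathcal G)$ of Example 3 is not linear over any field.*

*Proof.* Apply Lemma 1 with $\mathcal A=\{a_1,a_2\}$. The set $pjw_0$ lies in neither $S_{a_1}$ nor $S_{a_2}$, and no triple outside $\mathcal A$ has its conditioning set inside $w_0$. Hence $(pj|w_0)\notin\mathfrak c(\mathcal G)$. We show that every finite-dimensional $D$ satisfying $\mathcal G$ satisfies this couple.

Let $T=D_{pq}\cap D_{p'q'}$ and $T_k=T\cap D_k$. Write a vector of $T$ as $\alpha+\beta$ with $\alpha\in D_p$ and $\beta\in D_q$. Then $\alpha\in D_p\cap D_{qp'q'}\subseteq D_{p'q'}$ by $b_1$. Thus $T=T_p+T_q$. In the same way, $b_2$ gives $T=T_{p'}+T_{q'}$.

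Denote by a bar the images modulo $D_{xw_0}$. The triples $a_1$ and $a_2$ give $\bar D_{jq}\cap\bar D_{q'}=0$ and $\bar D_p\cap\bar D_{p'}=0$. Consequently
$$2\dim\bar T\le\dim\bar T_p+\dim\bar T_q+\dim\bar T_{p'}+\dim\bar T_{q'}\le2\dim\bar T .$$
Equality holds throughout, and therefore $\bar T=\bar T_p\oplus\bar T_q=\bar T_q\oplus\bar T_{q'}$.

Now let $z\in D_p\cap D_{jw_0}$. The triples $c_1,\dots,c_{n-1},b_1$ place $z$ successively in $D_{w_1},\dots,D_{w_{n-1}},D_{p'q'}$. So $z\in T_p$. Write $\bar z=\beta+\beta'$ with $\beta\in\bar T_q$ and $\beta'\in\bar T_{q'}$. Since $\bar z\in\bar D_j$, we have $\beta'\in\bar D_{jq}\cap\bar D_{q'}=0$. Hence $\bar z\in\bar T_p\cap\bar T_q=0$. Finally, $z\in D_p\cap D_{xw_0}\subseteq D_{w_0}$ by $a_2$. □

**Remark 1.** The dimension count above is the one behind the known rule that derives $(pq|\emptyset)$ from $(pp'|\emptyset)$, $(qq'|\emptyset)$, $(pq|p'q')$ and $(p'q'|pq)$, cf. [12]. Passing to an intersection such as $T$ is the common information argument of [5].

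## 4. Basic constructions

It is convenient to describe a configuration by its linear relations. A *model* consists of spaces $V_k$, $k\in N$, and a subspace $R$ of $V=\bigoplus_kV_k$. We denote it by $R$ and call the vectors of $R$ *relations*. A vector $v\in V$ has components $v_k$, and $v|_A=\sum_{k\in A}v_k$. Let $R[A]$ be the space of relations that vanish outside $A$.

The images of the spaces $V_k$ in $V/R$ form a configuration $D$. Every configuration arises in this way: take $V_k=D_k$ and let $R$ be the kernel of the summation. The terms introduced for configurations are applied to models as well. A model is finite-dimensional if $V$ is.

**Lemma 3.** *A model satisfies $(I,J|K)$ if and only if $R[IJK]=R[IK]+R[JK]$.*

*Proof.* The vectors of $D_I\cap D_{JK}$ are the classes of $r|_I$ for $r\in R[IJK]$. Such a class is in $D_K$ if and only if some $r'\in R[IK]$ has $r'|_I=r|_I$. This equality says that $r-r'\in R[JK]$. □

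In particular, whether $g$ is satisfied depends only on $R[S_g]$. A couple $\sigma=(ij|L)$ is violated if and only if some $f\in R[ijL]$ lies outside $R[iL]+R[jL]$. We then say that $f$ *refutes* $\sigma$.

A *morphism* of models is a family of linear maps, one for each $k\in N$, whose direct sum sends relations to relations. Morphisms do not enlarge supports. So if the image of $f\in R[ijL]$ refutes $\sigma$, then $f$ refutes $\sigma$.

Two simple witnesses recur. They correspond to the semigraphoids $I_N^*$ of [9, Section 5] and their duals. Let $A\subseteq N$.

- The configuration $\mathsf P(A)$ has $D_k=0$ for $k\in A$ and $D_k=F$ otherwise. It satisfies $g$ if $K_g\not\subseteq A$ or $J_g\subseteq A$. It violates $(ij|L)$ if $L\subseteq A\subseteq N-ij$.
- The model $\mathsf C(A)$ has $V_k=F$ for $k\in A$ and $V_k=0$ otherwise, and its relations are the multiples of $(1,\dots,1)$. It satisfies $g$ if $A\not\subseteq S_g$. It violates $(ij|L)$ if $A=ijL$.

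Given linear maps $\tau_k\colon R\to T_k$ for some elements $k$, the *tagged model* $\tilde R$ is obtained by replacing $V_k$ by $V_k\oplus T_k$ and each relation $r$ by $\tilde r=r+\sum_k\tau_k(r)$. The support of $\tilde r$ consists of the support of $r$ and the elements $k$ with $\tau_k(r)\neq0$. Forgetting the tags is a morphism from $\tilde R$ to $R$.

The next construction is a linear version of one step of the chase from database theory [7]. Ordering such steps along a digraph of dependencies is also a familiar idea there, see [2].

**Definition 2.** Let $g=(I,J|K)$, and let $Z$ be a complement of $R[IK]+R[JK]$ in $R[IJK]$. For each $k\in K$, add to $V_k$ a copy $\{z^{(k)};\,z\in Z\}$ of $Z$ as a direct summand, and put
$$\lambda(z)=z|_I+\sum_{k\in K}z^{(k)} .$$
The model $R'=R+\lambda(Z)$ is a *free extension* of $R$ by $g$.

**Lemma 4.** *A free extension $R'$ of $R$ by $g$ satisfies $g$, and $R'[A]=R[A]$ whenever $K_g\not\subseteq A$. Every morphism from $R$ to a model satisfying $g$ extends to $R'$.*

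*Proof.* For $z\in Z$ we have $\lambda(z)\in R'[IK]$ and $z-\lambda(z)\in R'[JK]$. Also $R'[IJK]=R[IJK]+\lambda(Z)$. Hence $R'$ satisfies $g$. If $r+\lambda(z)$ with $r\in R$ vanishes at some $k\in K$, then $z^{(k)}=0$. This proves the second assertion.

Let $\varphi$ be a morphism to a model $Q$ satisfying $g$. For each $z$ in a basis of $Z$, write $\varphi(z)=q'+q''$ with $q'\in Q[IK]$ and $q''\in Q[JK]$, and send $z^{(k)}$ to $q'_k$. Then $\lambda(z)$ is sent to $q'\in Q$. □

The last construction is a one-time pad. A vector $e$ in an auxiliary configuration plays the role of the key.

**Lemma 5.** *Let $R$ be a finite-dimensional model, $G$ a configuration in a finite-dimensional space $E$, and $e\in E$. There is a finite-dimensional configuration $D'$ such that, for every triple $g$,*

1. *if $e\in G_{K_g}$ and both $R$ and $G$ satisfy $g$, then $D'$ satisfies $g$;*
2. *if $e\in G_{K_g}$ and $R$ violates $g$, then $D'$ violates $g$;*
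3. *if $e\notin G_{S_g}$ and $G$ satisfies $g$, then $D'$ satisfies $g$.*

*Proof.* Define an injective map $\theta\colon V\to(V/R)\oplus(E\otimes V)$ by $\theta(v)=(v+R,\,e\otimes v)$, and put
$$D'_k=\theta(V_k)+(G_k\otimes V).$$
If $e\in G_A$, then $D'_A=D_A\oplus(G_A\otimes V)$, where $D$ is the configuration of $R$. This gives the first two assertions.

If $e\notin G_{S_g}$, then $\theta(V)\cap(G_{S_g}\otimes V)=0$. On $S_g$, the configuration $D'$ is then the direct sum of $(\theta(V_k))$ and $(G_k\otimes V)$. The first summand consists of independent subspaces, so both summands satisfy $g$. □

## 5. Removal of generators

**Definition 3.** A nonempty $\mathcal B\subseteq\mathcal G$ is an *upper block* of $\mathcal G$ if $\bigcap_{b\in\mathcal B}K_b\not\subseteq S_a$ for all $a\in\mathcal G-\mathcal B$. It is a *lower block* if $K_a\not\subseteq\bigcup_{b\in\mathcal B}S_b$ for all $a\in\mathcal G-\mathcal B$.

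A single triple is an upper block when no arc leaves it, and a lower block when no arc enters it.

**Proposition 1.** *Let $\mathcal B$ be an upper or lower block of $\mathcal G$, and let $\mathcal A=\mathcal G-\mathcal B$. Then $\mathfrak c(\mathcal G)$ is linear over $F$ if and only if both $\mathfrak c(\mathcal A)$ and $\mathfrak c(\mathcal B)$ are.*

*Proof.* Duality interchanges upper and lower blocks, so by (M2) we may assume that $\mathcal B$ is upper. Put $C=\bigcap_{b\in\mathcal B}K_b$. Suppose that $\mathfrak c(\mathcal A)$ and $\mathfrak c(\mathcal B)$ are linear, and let $\sigma=(ij|L)\notin\mathfrak c(\mathcal G)$.

If $C\not\subseteq ijL$, take a finite-dimensional witness $R$ for $(\mathcal A,\sigma)$ and share the whole of $V$ additively among the elements of $C$. That is, add a copy of $V$ to each $V_k$, $k\in C$, and let
$$R'=R+\Big\{v+\sum_{k\in C}v^{(k)}\,;\ v\in V\Big\}.$$
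In the new configuration $D_C$ is the whole space, so $\mathcal B$ is satisfied. Moreover $R'[A]=R[A]$ whenever $C\not\subseteq A$. Thus $\mathcal A$ is still satisfied and $\sigma$ is still violated.

If $C\subseteq ijL$, take a finite-dimensional witness $R$ for $(\mathcal B,\sigma)$ and tag each $k\in C$ by the identity map of $R$. The support of every nonzero relation now contains $C$. Hence $\tilde R[S_a]=0$ for $a\in\mathcal A$, and $\mathcal A$ is satisfied. For $A\supseteq C$, the space $\tilde R[A]$ is the image of $R[A]$ under $r\mapsto\tilde r$, so $\mathcal B$ is satisfied as well. If $f$ refutes $\sigma$ in $R$, then $\tilde f$ lies in $\tilde R[ijL]$ and refutes $\sigma$ in $\tilde R$.

Conversely, let $\mathfrak c(\mathcal G)=[D]$ with $D$ finite-dimensional. By Lemma 1 this semigraphoid is $\mathfrak c(\mathcal A)\cup\mathfrak c(\mathcal B)$. For the couples outside it, $D$ is a witness. For $(ij|L)\in\mathfrak c(\mathcal B)$, Lemma 1 gives $C\subseteq L$, and $\mathsf C(ijL)$ is a witness with respect to $\mathcal A$. For $(ij|L)\in\mathfrak c(\mathcal A)$, it gives $C\not\subseteq L$, and $\mathsf P(L)$ is a witness with respect to $\mathcal B$. □

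Induction and (M1) give the following consequence, in which the number of sticky pairs is not bounded.

**Corollary 1.** *Let $\mathcal G$ be partitioned into sets $\mathcal G_1,\dots,\mathcal G_n$ of at most two triples each. If every $\mathcal G_t$ is an upper or lower block of $\mathcal G_1\cup\dots\cup\mathcal G_t$, then $\mathfrak c(\mathcal G)$ is linear over every field.*

## 6. Two pairs of generators

Two sticky pairs with no arcs between them need not be blocks. Free extensions by the two members of a sticky pair may also go on forever. The next lemma gives a condition under which they stop.

A triple $g$ *separates* two elements if one of them is in $I_g$ and the other in $J_g$.

**Lemma 6.** *Let $b_t$ separate $x_t$ and $y_t$ for $t=1,2$, where $x_1,y_1\notin S_{b_2}$ and $x_2,y_2\notin S_{b_1}$. Let $R$ be a finite-dimensional model with*
$$R[N-x_1x_2]=R[N-y_1y_2]=0. \tag{3}$$
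*Then finitely many free extensions by $b_1$ and $b_2$ turn $R$ into a model that satisfies both triples.*

*Proof.* Say $x_t\in I_{b_t}$ and $y_t\in J_{b_t}$. The set $X=x_1x_2y_1y_2$ has four elements and avoids $K_{b_1}K_{b_2}$. So the extensions do not change the spaces $V_k$, $k\in X$.

For the current model, write $A_t=R[I_{b_t}K_{b_t}]$ and $B_t=R[J_{b_t}K_{b_t}]$. The relations in $A_t$ vanish on $X-x_t$, and those in $B_t$ vanish on $X-y_t$. We claim that the extensions preserve the properties
$$R[N-X]=0,\qquad R[N-y_1y_2]=A_1+A_2,\qquad R[N-x_1x_2]=B_1+B_2. \tag{4}$$
At the start all these spaces are zero by (3).

Under (4), a relation vanishing on $X-x_1$ lies in $A_1$. Indeed, it lies in $A_1+A_2$, and its summand from $A_2$ vanishes on all of $X$. Likewise, a relation vanishing on $X-y_1$ lies in $B_1$.

By symmetry it suffices to consider an extension $R'=R+\lambda(Z)$ by $b_1$. We have $\lambda(Z)\subseteq A_1'$, and hence
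$$R'[N-y_1y_2]=R[N-y_1y_2]+\lambda(Z)\subseteq A_1'+A_2'.$$
The opposite inclusion always holds, so the second property is preserved. The third follows in the same way, because $R'$ is also spanned by $R$ and the vectors $z-\lambda(z)\in B_1'$.

For the first property, let $r+\lambda(z)$ vanish on $X$, where $r\in R$ and $z\in Z$. Then $r$ vanishes on $X-x_1$, so $r\in A_1$. The vector $z$ vanishes at $x_2$ and $y_2$, and agrees with $\lambda(z)$ at $x_1$. Thus $r+z$ vanishes on $X-y_1$ and lies in $B_1$. It follows that $z\in Z\cap(A_1+B_1)=0$, and then $r=0$. The claim is proved.

By (4), the dimension of the space of relations never exceeds $\sum_{k\in X}\dim V_k$. An extension by a violated triple strictly enlarges this space. Hence only finitely many such extensions are possible. □

When the separations required in Lemma 6 are not available, the following subspaces supply a key for Lemma 5.

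**Lemma 7.** *Choose any three of the four conditions*
$$X_1+X_2=E,\qquad Y_1+Y_2=E,\qquad X_1\cap Y_1=0,\qquad X_2\cap Y_2=0. \tag{5}$$
*There are subspaces $X_1,X_2,Y_1,Y_2$ of a finite-dimensional space $E$ that fulfil the chosen conditions, and a vector $e\in(X_1+X_2)\cap(Y_1+Y_2)$ that lies in neither $X_1+Y_1$ nor $X_2+Y_2$.*

*Proof.* By symmetry, it suffices to omit the second or the third condition. If the second is omitted, take $E=F^4$ with the standard basis and
$$X_1=\langle e_3,e_4\rangle,\quad X_2=\langle e_1+e_3,\ e_2+e_4\rangle,\quad Y_1=\langle e_1\rangle,\quad Y_2=\langle e_2\rangle .$$
If the third is omitted, take $E=F^3$ and
$$X_1=Y_1=\langle e_1,\ e_2-e_3\rangle,\quad X_2=\langle e_2\rangle,\quad Y_2=\langle e_3\rangle .$$
In both cases $e=e_1+e_2$ has the stated properties. □

**Proposition 2.** *Let $\mathcal G$ be partitioned into $\mathcal A=\{a_1,a_2\}$ and $\mathcal B=\{b_1,b_2\}$, with no arc between $\mathcal A$ and $\mathcal B$ in either direction. Then $\mathfrak c(\mathcal G)$ is linear over every field.*

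*Proof.* Let $\sigma=(ij|L)\notin\mathfrak c(\mathcal G)$ and $M=ijL$. We look for a finite-dimensional witness. If $L$ contains no $K_g$, then $\mathsf P(L)$ is one. If $M$ lies in no $S_h$, then $\mathsf C(M)$ is one. Otherwise $K_g\subseteq L$ and $M\subseteq S_h$ for some $g,h$, which must belong to the same pair.

Write $a_t=(I_t,J_t|K_t)$ and $S_t=S_{a_t}$. By symmetry we may assume
$$K_1\subseteq L,\qquad\text{and}\qquad M\subseteq S_1\ \text{ or }\ M\subseteq S_2. \tag{6}$$
In particular, $K_b\not\subseteq M$ for $b\in\mathcal B$.

*A reduction.* We may assume in addition that
$$K_2\subseteq L\quad\text{or}\quad M\not\subseteq S_1. \tag{7}$$
To see this, suppose $M\subseteq S_1$. Since $\sigma\notin(a_1)_\star$, the elements $i$ and $j$ are on the same side of $a_1$, say in $I_1$. If $K_2\not\subseteq LJ_1$, then $\mathsf P(LJ_1)$ is a witness. Here $\mathcal B$ is satisfied because $LJ_1\subseteq S_1$.

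Otherwise put $J'=J_1-L$. Both $(i,J'|L)_\star$ and $(i,J'|jL)_\star$ are contained in $(a_1)_\star$. By (1), a semigraphoid containing $(a_1)_\star$ contains $\sigma$ if and only if it contains $(i,jJ'|L)_\star$, and this holds if and only if it contains $(ij|LJ_1)$. So $\sigma$ may be replaced by $(ij|LJ_1)$, which fulfils (6) and (7).

By (M1), there is a finite-dimensional witness $R$ for $(\mathcal A,\sigma)$. Choose elements, not necessarily different,
$$x_1\in K_1-S_{b_2},\quad x_2\in K_1-S_{b_1},\quad y_1\in K_2-S_{b_2},\quad y_2\in K_2-S_{b_1}.$$
Consider the four statements
$$a_1\text{ separates }y_1,y_2;\quad a_2\text{ separates }x_1,x_2;\quad b_1\text{ separates }x_1,y_1;\quad b_2\text{ separates }x_2,y_2. \tag{8}$$
We match them, in this order, with the four conditions (5).

*Case 1: one of the statements (8) is false.* Apply Lemma 7, omitting the matching condition. Let $G_k$ be the sum of the spaces $X_t$ with $x_t=k$ and the spaces $Y_t$ with $y_t=k$. Then $e\in G_{K_1}\cap G_{K_2}$, and $e\notin G_{S_{b_t}}$ because $G_{S_{b_t}}\subseteq X_t+Y_t$.

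The configuration $G$ satisfies all four triples. Indeed, if the statement (8) about a triple is false, then one of its sides contains none of $x_1,x_2,y_1,y_2$, and $G$ is zero there. If the statement is true, then the matching condition (5) holds. For $a_t$ it gives $G_{K_t}=E$. For $b_t$ it says that the spaces of the two sides meet in zero, while $G_{K_{b_t}}=0$.

Since $e\in G_{K_1}\subseteq G_L$, Lemma 5 turns $R$ and $G$ into a witness for $(\mathcal G,\sigma)$.

*Case 2: all statements (8) are true and $y_1,y_2\notin M$.* By (7), $M\not\subseteq S_1$. Define subspaces of $F^2$ by
$$D_k=\begin{cases}0,&k\in L\cap S_1,\\ \langle e_1\rangle,&k\in I_1-L,\\ \langle e_2\rangle,&k\in J_1-L,\\ \langle e_1+e_2\rangle,&k\in L-S_1,\\ F^2,&k\notin LS_1.\end{cases}$$
This configuration satisfies $a_1$ by construction. It satisfies $a_2$ because $D_{K_2}\supseteq D_{y_1y_2}=F^2$. For $b\in\mathcal B$, the set $K_b$ has an element outside $S_1$ and an element outside $L$. Thus $D_{K_b}=F^2$, and $b$ is satisfied.

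If $L\not\subseteq S_1$, then $D_L$ is a line while $D_{iL}=D_{jL}=F^2$. If $L\subseteq S_1$, then $D_L=0$, one of $D_i,D_j$ equals $F^2$, and the other is nonzero. In both situations $\sigma$ is violated.

*Case 3: all statements (8) are true and $M$ meets $y_1y_2$.* Interchanging $b_1$ with $b_2$, $x_1$ with $x_2$ and $y_1$ with $y_2$ if necessary, assume $y_1\in M$. Name the sides of $a_1$ and $a_2$ so that
$$y_1\in I_1,\quad y_2\in J_1,\quad x_1\in I_2,\quad x_2\in J_2 .$$
Let $f\in R[M]$ refute $\sigma$.

If $y_2\notin M$, we first arrange that $f\notin R[S_1]$. By (7) there is $u\in M-S_1$. Add a new basis vector $d$ both to $V_u$ and to $R$, and replace $f$ by $f+d$. The configuration does not change. The new $f$ refutes $\sigma$, because forgetting $d$ is a morphism.

Since $R$ satisfies $\mathcal A$, there are decompositions
$$R[S_t]=P_t\oplus Q_t,\qquad P_t\subseteq R[I_tK_t],\quad Q_t\subseteq R[J_tK_t],\qquad t=1,2 .$$
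Put $P_1^+=P_1$ if $y_2\in M$, and $P_1^+=P_1+\langle f\rangle$ otherwise. In either case $P_1^+\cap Q_1=0$. Tag the four different elements $x_1,x_2,y_1,y_2$ by the quotient maps from $R$ onto
$$R/Q_2,\qquad R/P_2,\qquad R/Q_1,\qquad R/P_1^+,$$
respectively.

A relation from $P_1$ has tag zero at $y_2$, and the other three elements are in $I_1K_1$. So it stays supported in $I_1K_1$. In the same way, relations from $Q_1$, $P_2$ and $Q_2$ stay supported in $J_1K_1$, $I_2K_2$ and $J_2K_2$, respectively. As $\tilde r\in\tilde R[S_t]$ implies $r\in P_t+Q_t$, the model $\tilde R$ satisfies $\mathcal A$.

The elements $x_1,x_2,y_1$ are in $M$, and the tag of $f$ at $y_2$ is zero unless $y_2\in M$. Hence $\tilde f\in\tilde R[M]$, and $\tilde f$ refutes $\sigma$.

Finally, $\tilde R$ fulfils (3), because $Q_2\cap P_2=0$ and $Q_1\cap P_1^+=0$. By Lemma 6, finitely many free extensions by $b_1$ and $b_2$ produce a model satisfying $\mathcal B$. None of $S_1$, $S_2$, $M$ contains $K_{b_1}$ or $K_{b_2}$. By Lemma 4, the relations supported in these three sets remain the same. The resulting model is a finite-dimensional witness for $(\mathcal G,\sigma)$. □

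## 7. Patterns and representations

**Theorem 1.** *If the digraph $\Gamma(\mathcal G)$ is admissible, in particular if it is acyclic, then the semigraphoid $\mathfrak c(\mathcal G)$ is linear over every field.*

*Proof.* We use induction on $|\mathcal G|$. Subdigraphs of admissible digraphs are admissible. A vertex with no outgoing arc or no incoming arc is a block, and then Proposition 1, (M1) and the induction hypothesis apply.

Suppose there is no such vertex. Then every vertex $g$ can be reached from a cycle and can reach a cycle. Since no two cycles are linked, these are the same cycle. So $g$ lies on a closed walk of positive length, and hence on a cycle. Therefore $\Gamma(\mathcal G)$ consists of at most two disjoint cycles of length two, with no arcs between them. Now (M1) or Proposition 2 completes the proof. □

**Theorem 2.** *If a digraph $\Gamma$ has a cycle of length at least three, or two linked cycles, then some system with pattern $\Gamma$ generates a semigraphoid that is not linear over any field.*

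*Consequently, if $\Gamma$ does not contain three pairwise disjoint cycles of length two, the following are equivalent for every field $F$:*

1. *every system with pattern $\Gamma$ generates a semigraphoid linear over $F$;*
2. *$\Gamma$ is admissible.*

*Proof.* A cycle of length at least three is the digraph of Example 1. Suppose that all cycles have length two and that two of them are linked. If they share a vertex, they form the digraph of Example 2. Otherwise, together with a shortest path from one to the other, they form the digraph of Example 3, and Lemma 2 applies.

In the equivalence, the second condition implies the first by Theorem 1. If the first holds, then by the previous paragraph all cycles of $\Gamma$ have length two and no two are linked. In particular they are pairwise disjoint, so there are at most two of them. □

When the dimension is unrestricted, no digraph has to be excluded.

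**Theorem 3.** *Let $\Gamma$ be a digraph and $F$ a field. Every system with pattern $\Gamma$ generates a semigraphoid weakly linear over $F$ if and only if each strong component of $\Gamma$ has at most two vertices. In this case countable dimension suffices.*

*Proof.* In a strong component every arc lies on a cycle. Hence a component with at least three vertices contains a cycle of length at least three, or two cycles of length two with a common vertex. Examples 1 and 2 prove the necessity.

For the sufficiency, let $\mathcal G$ have pattern $\Gamma$. The strong components $\mathcal G_1,\dots,\mathcal G_n$ of $\Gamma(\mathcal G)$ have at most two vertices. Number them so that no arc leads from $\mathcal G_t$ to $\mathcal G_s$ for $s<t$. Let $\sigma=(ij|L)\notin\mathfrak c(\mathcal G)$ and $M=ijL$. If $M$ lies in no $S_g$, then $\mathsf C(M)$ is a witness. Otherwise, let $m$ be the least index such that $M\subseteq S_g$ for some $g\in\mathcal G_m$.

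Start from $\mathsf C(M)$, which satisfies $\mathcal G_s$ for $s<m$, and let $f=(1,\dots,1)$ be its generating relation. For $t=m,\dots,n$ in turn, perform an infinite sequence of free extensions by members of $\mathcal G_t$, using each member infinitely often, and pass to the union. Every relation of the union occurs after finitely many of these steps. So the union satisfies $\mathcal G_t$ by Lemmas 3 and 4. By the second assertion of Lemma 4, the systems $\mathcal G_s$ with $s<t$ remain satisfied. The final model thus satisfies $\mathcal G$, and its dimension is countable.

By (M1), there is a model $Q$ that satisfies $\mathcal G_m$ and has a relation $q$ refuting $\sigma$. Sending $1\in V_k$ to $q_k$ for $k\in M$ defines a morphism from $\mathsf C(M)$ to $Q$ that maps $f$ to $q$. By Lemma 4 it extends through the stage $t=m$. Hence $f$ refutes $\sigma$ after this stage. The conditioning sets used in later stages are not contained in $S_g\supseteq M$, so these stages do not change the relations supported in $M$. The final model is a witness. □

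**Corollary 2.** *If $\Gamma(\mathcal G)$ is admissible, then $\mathfrak c(\mathcal G)$ is the conditional independence structure of a family of finite-valued random variables. If the strong components of $\Gamma(\mathcal G)$ have at most two vertices, then it is the conditional independence structure of a family of real random variables.*

*Proof.* We use the standard passage from subspaces to random variables, cf. [8, Lemma 10]. Take a representation $D$ in a space $E$ over the two-element field, of finite dimension by Theorem 1 or of countable dimension by Theorem 3. Let $\omega$ be a random linear functional on $E$ whose values on a basis are independent fair bits, and let $\xi_k$ be its restriction to $D_k$. This is a finite or countable sequence of bits, and can be encoded by a real number.

The functions $(-1)^{\omega(v)}$, $v\in E$, are orthonormal. Those with $v\in D_A$ form an orthonormal basis of the square integrable functions of $\xi_A=(\xi_k)_{k\in A}$. Thus conditional expectation given $\xi_A$ fixes $(-1)^{\omega(v)}$ for $v\in D_A$ and annihilates it otherwise. It follows that $\xi_i$ and $\xi_j$ are conditionally independent given $\xi_K$ exactly when $D_{iK}\cap D_{jK}=D_K$. □

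**Remark 2.** By Corollary 2, the semigraphoid axiom derives all conditional independences implied by a system with an admissible digraph. For the inferenceless generators of [9], Theorem 2 reads as follows: a digraph without cycles of length two guarantees linearity if and only if it is acyclic. The negative assertions of Theorems 2 and 3 concern patterns. A particular system may generate a linear semigraphoid even though its digraph is not admissible.

**Remark 3.** Linearity and weak linearity differ already for four generators on seven elements. This follows from Example 3 with $n=1$, Lemma 2 and Theorem 3. Hence Theorem 3 does not decide the finite-dimensional case left out of Theorem 2. By Proposition 1, that case reduces to the following question. Is $\mathfrak c(\mathcal G)$ linear whenever $\mathcal G$ consists of $m$ pairs with no arcs between different pairs? The answer is positive for $m=1$ by (M1), for $m=2$ by Proposition 2, and for every $m$ under the hypothesis of Corollary 1. In general we do not know the answer for $m\ge3$.
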